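# A SHARP CODIMENSION LAW FOR DEGENERATE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a coercive convex program in $\mathbb R^n$ with $k$ constraints and perturb its objective linearly. Its degeneracy is measured by a number $\tau\in[0,n]$, read from the size of its level sets. We prove that, for almost every perturbation, the interior right-hand sides with $\tau\ge t$ form a set of Hausdorff dimension at most $k-2t$, which is empty if $t>k/2$. A single program attains this bound for all $t\le n$ with $0<t<k/2$. The upper bound needs no convexity at right-hand sides having an augmented Lagrange multiplier. With one constraint, almost every perturbation gives quartic growth at all interior right-hand sides, and the exponent four is optimal. We also show that, for a Mañé-generic autonomous Tonelli Lagrangian on a closed manifold with first Betti number $k\ge1$, the minimizing measures with any given rotation vector form a set of dimension less than $k/2$.

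*Mathematics Subject Classification.* 49K40, 90C31, 28A78, 37J51.

*Key words and phrases.* Well-posed problem, concave/convex function, growth condition, Hausdorff dimension, minimizing measure.

## 1. Introduction

Let $n,k\ge1$, and let $\varphi:\mathbb R^n\times\mathbb R^k\to(-\infty,+\infty]$ be proper and lower semicontinuous. We assume throughout that for every $M>0$ there is $C_M$ such that

$$\varphi(x,b)\ge M|x|-C_M\qquad\text{for all }(x,b).\tag{1.1}$$

We study the problems

$$P(p,b):\qquad\text{minimize }\ \varphi(x,b)-\langle p,x\rangle\ \text{ over }x\in\mathbb R^n.$$

The standard example is a convex program with a superlinear objective $f$. There $b=(b_1,b_2)$, and $\varphi(x,b)$ equals $f(x)$ if $g(x)\le b_1$ and $Lx=b_2$, and $+\infty$ otherwise.

Denote by $V(p,b)$ the value of $P(p,b)$. When it is finite, set

$$S_\varepsilon(p,b)=\{x:\ \varphi(x,b)-\langle p,x\rangle\le V(p,b)+\varepsilon\}.$$

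Let $B$ be the interior of the set of those $b$ for which $\varphi(\cdot,b)\not\equiv+\infty$. If $\varphi$ is convex, then $V$ is finite and concave/convex on $\mathbb R^n\times B$, and hence continuous there ([Ro], Theorem 35.1).

Caprari and Lucchetti [CL] use this structure of $V$ to prove that a unique solution-multiplier pair is stable under changes of $(p,b)$. Ioffe and Lucchetti [IL] show that the ill-posed parameters $(p,b)$ form a small set. Often, however, the objective is chosen once and $b$ then runs over all its values, as when one computes a trade-off surface. Small sets of right-hand sides can then no longer be discarded. We ask how badly posed a program can remain after a typical choice of $p$, and for how many $b$.

Recall that $P(p,b)$ is *Tykhonov well-posed* if $\operatorname{diam}S_\varepsilon(p,b)\to0$ as $\varepsilon\downarrow0$. In our setting this is equivalent to uniqueness of the solution $\bar x$. We call the problem *well-posed of order $\gamma$* if $\operatorname{diam}S_\varepsilon(p,b)=O(\varepsilon^{1/\gamma})$. For convex $\varphi$, this means that near $\bar x$ the objective exceeds its minimum by at least $c|x-\bar x|^\gamma$, for some $c>0$.

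One quantity accounts for both nonuniqueness and slow growth. Let $N(S,s)$ be the least number of closed balls of radius $s$ that cover $S$.

**Definition 1.1.** The *degeneracy* of $P(p,b)$ is

$$\tau(p,b)=\limsup_{s\downarrow0}\frac{\log N(S_{s^2}(p,b),s)}{\log(1/s)}\in[0,n].$$

This is a version of the near-optimality dimension used in global optimization [BMSS]. Quadratic growth gives $\tau=0$. The objective $\sum_i|x_i|^{\gamma_i}$, with $\gamma_i\ge2$, has $\tau=\sum_i(1-2/\gamma_i)$.

**Proposition 1.1.** *Let $\varphi$ be convex and $b\in B$. Then $\tau(p,b)\ge\dim S_0(p,b)$. If $\gamma>2$ and $P(p,b)$ is not well-posed of order $\gamma$, then $\tau(p,b)\ge1-2/\gamma$.*

*Proof.* A $d$-dimensional convex set contains a $d$-dimensional ball, which gives the first claim. In the second case, $S_{s^2}(p,b)$ contains a segment of length $s^{2/\gamma}$ for arbitrarily small $s$. □

We write $\mathcal H^\sigma$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. Thus $\mathcal H^0$ is the counting measure. A negative upper bound for $\dim_H$ means that the set is empty. Our main results are the following.

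**Theorem 1.1.** *Let $\varphi$ be convex. For almost every $p\in\mathbb R^n$ the following hold for all $t>0$, all $\gamma>2$ and all integers $d\ge1$:*

1. $\dim_H\{b\in B:\ \tau(p,b)\ge t\}\le k-2t$;
2. $\dim_H\{b\in B:\ P(p,b)\text{ is not well-posed of order }\gamma\}\le k-2+4/\gamma$;
3. $\mathcal H^{(k-2d)_+}\{b\in B:\ \dim S_0(p,b)\ge d\}=0$.

**Theorem 1.2.** *For all $n,k\ge1$ there is a finite convex function $\varphi$, with $\varphi(x,b)\ge\frac12(|x|^2+|b|^2)-C$, such that for every $p\in\mathbb R^n$ the three sets above have Hausdorff dimension at least*

1. $k-2t$, *if $0<t\le n$ and $t<k/2$;*
2. $k-2+4/\gamma$, *if $\gamma>2$ and this number is positive;*
3. $k-2d$, *if $1\le d\le n$ and $d<k/2$.*

So each unit of degeneracy costs two dimensions of right-hand sides. For almost every $p$ one has $\tau(p,b)\le k/2$ for all $b\in B$, however many variables the program has.

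Let us compare this with earlier work. For fixed $b$, Alexandrov's theorem gives quadratic growth for almost every $p$. Further generic properties are proved in [IL], [DL] and, for semi-algebraic data, in [DIL]. For a general convex program and a typical $p$, these results do not measure the exceptional $b$ beyond their being a null set. Slicing the rectifiable singular sets of a monotone operator [AA] gives the bound $k-d$ for the third set.

The cases $d=1$, $k\le2$ of item 3 are close to the work on segments in convex surfaces in [ELR], [LR] and [PZ2], and to the Morse–Sard theorem for d.c. functions in the plane [PZ1]. We do not claim those cases as new. To our knowledge, items 1 and 2, the general form of item 3, and Theorem 1.2 are new.

Sections 2 and 3 prove items 1 and 2, and Section 4 proves Theorem 1.2. Section 5 proves item 3 for concave/convex functions on Fréchet spaces and applies it to minimizing measures. Section 6 treats the endpoint $k=1$, $\gamma=4$, also in Hilbert spaces.

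## 2. A mean square estimate for level sets

The factor two in Theorem 1.1 comes from the square in the next lemma. The proof uses the gradient of a logarithmic Laplace transform as a change of variables, an idea taken from Klartag [Kl]. We denote Lebesgue measure by $\operatorname{vol}$.

**Lemma 2.1.** *Let $h:\mathbb R^n\to\mathbb R$ be continuous and let $R,A>0$. Suppose that $h(x)\ge(R+2)|x|-A$ for all $x$, and that $h\le A$ on the ball of volume one centered at the origin. Put*

$$v(p)=\operatorname{vol}\{x:\ h(x)-\langle p,x\rangle\le\min(h-\langle p,\cdot\rangle)+3\varepsilon\}.$$

*Then, for $0<\varepsilon\le1$,*

$$\int_{|p|\le R}v(p)^2\,dp\le C\varepsilon^n,$$

*where $C$ depends only on $n$ and $A$.*

*Proof.* For $|p|<R+2$ let

$$\Lambda(p)=\varepsilon\log\int e^{(\langle p,x\rangle-h(x))/\varepsilon}\,dx.$$

Let $\mu_p$ be the probability measure whose density is proportional to this integrand, with mean $m_p$ and covariance matrix $\Sigma_p$. The function $\Lambda$ is smooth, and

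$$\nabla\Lambda(p)=m_p,\qquad D^2\Lambda(p)=\Sigma_p/\varepsilon.$$

Since $\Sigma_p$ is positive definite, $\nabla\Lambda$ is injective.

For $|p|\le R+1$, the lower bound on $h$ gives $\Lambda(p)\le A+C_n$. Jensen's inequality on the ball of volume one gives $\Lambda(p)\ge-A$. By convexity, $|\nabla\Lambda(p)|\le2A+C_n$ for $|p|\le R$. A change of variables yields

$$\int_{|p|\le R}\det\Sigma_p\,dp=\varepsilon^n\operatorname{vol}\big(\nabla\Lambda(\{|p|\le R\})\big)\le C\varepsilon^n.$$

The density of $\mu_p$ is everywhere at most $e^3/v(p)$. By Markov's inequality, the ellipsoid

$$\{x:\ \langle\Sigma_p^{-1}(x-m_p),x-m_p\rangle\le2n\}$$

has $\mu_p$-measure at least $1/2$. Its volume is a dimensional constant times $(\det\Sigma_p)^{1/2}$. Hence $v(p)^2\le C_n'\det\Sigma_p$, and the lemma follows. □

## 3. The dimension of the set of degenerate programs

In this section $\varphi$ need not be convex.

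**Definition 3.1.** A right-hand side $b$ is *regular for $p$* if $V(p,b)$ is finite and there are $\lambda\in\mathbb R^k$ and $a\ge0$ such that

$$V(p,b')\ge V(p,b)+\langle\lambda,b'-b\rangle-a|b'-b|^2\qquad\text{for all }b'.\tag{3.1}$$

Up to sign, $\lambda$ is a multiplier for the quadratic augmented Lagrangian; see [RW], Chapter 11. If $\varphi$ is convex, every $b\in B$ is regular for every $p$, with $a=0$. Items 1 and 2 of Theorem 1.1 therefore follow from the next theorem and Proposition 1.1.

**Theorem 3.1.** *Let $\varphi$ be proper and lower semicontinuous and satisfy (1.1). For almost every $p$, and for all $t>0$,*

$$\dim_H\{b\text{ regular for }p:\ \tau(p,b)\ge t\}\le k-2t.$$

*Proof.* It suffices to treat, for each positive integer $a$, the points satisfying (3.1) with that $a$. After a dilation of the variable $b$ we may assume $a=1/4$. We call $(b,\lambda)$ a *pair for $p$* if it satisfies (3.1) with $a=1/4$, and we attach to it Minty's variable $z=b+\lambda$.

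*Step 1: two consequences of (3.1).* Let $(b,\lambda)$ and $(\tilde b,\tilde\lambda)$ be pairs for the same $p$. Adding their inequalities gives $\langle\lambda-\tilde\lambda,b-\tilde b\rangle\ge-\frac12|b-\tilde b|^2$. Therefore

$$|b-\tilde b|\le2|z-\tilde z|.\tag{3.2}$$

Next, for $z'\in\mathbb R^k$ and $b'=b+y$, inequality (3.1) gives

$$V(p,b')+\tfrac12|z'-b'|^2\ge V(p,b)+\tfrac12|z'-b|^2+\langle z-z',y\rangle+\tfrac14|y|^2.$$

Minimizing over $y$, we get

$$\inf_{b'}\{V(p,b')+\tfrac12|z'-b'|^2\}\ge V(p,b)+\tfrac12|z'-b|^2-|z-z'|^2.\tag{3.3}$$

*Step 2: degeneracy spreads to a ball.* Consider the Moreau envelope

$$H(x,z')=\inf_{x',b'}\{\varphi(x',b')+\tfrac12|x-x'|^2+\tfrac12|z'-b'|^2\}.$$

It is finite and continuous, and $H(x,z')\ge M|x|-C_M-M^2/2$ for every $M$. The function

$$G(p,z')=\min_x\{H(x,z')-\langle p,x\rangle\}=\inf_{b'}\{V(p,b')+\tfrac12|z'-b'|^2\}-\tfrac12|p|^2$$

is also continuous, because $G-\frac12|z'|^2$ is finite and concave. Define the Borel function

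$$v_s(p,z')=\operatorname{vol}\{x:\ H(x,z')-\langle p,x\rangle\le G(p,z')+3s^2\}.$$

Let $(b,\lambda)$ be a pair for $p$. Take $x\in S_{s^2}(p,b)$, $|w|\le s$ and $|z'-z|\le s$. Choosing $(x',b')=(x,b)$ in the definition of $H$ and then using (3.3), we obtain

$$\begin{aligned}
H(x+p+w,z')-\langle p,x+p+w\rangle
&\le V(p,b)+s^2+\tfrac12|w|^2-\tfrac12|p|^2+\tfrac12|z'-b|^2\\
&\le G(p,z')+3s^2.
\end{aligned}$$

So the set measured by $v_s(p,z')$ contains a translate of the $s$-neighborhood of $S_{s^2}(p,b)$. Considering a maximal $s$-separated subset of $S_{s^2}(p,b)$, we conclude that

$$s^{-n}v_s(p,z')\ge c_n\,N(S_{s^2}(p,b),s)\qquad\text{whenever }|z'-z|\le s.\tag{3.4}$$

*Step 3: the choice of $p$.* Put $s_j=2^{-j}$ and let $R$ be a positive integer. Lemma 2.1 applies to $H(\cdot,z')$ with $\varepsilon=s_j^2$, uniformly for $|z'|\le R+1$. Hence the functions

$$I_{j,R}(p)=\int_{|z'|\le R+1}\big(s_j^{-n}v_{s_j}(p,z')\big)^2\,dz'$$

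satisfy $\int_{|p|\le R}I_{j,R}(p)\,dp\le C_R$ for all $j$. Thus $\sum_jj^{-2}I_{j,R}(p)$ is finite for almost every $p$ with $|p|\le R$. Since $I_{j,R}$ increases with $R$, almost every $p\in\mathbb R^n$ satisfies

$$I_{j,R}(p)\le C(p,R)\,j^2\qquad\text{for all }j\text{ and }R.\tag{3.5}$$

We fix such a $p$. This choice does not depend on $t$.

*Step 4: covering.* Fix $R$ and $0<t'<t$. Let $Z_j$ be the set of points $z=b+\lambda$ with $|z|\le R$, where $(b,\lambda)$ is a pair for $p$ and

$$N(S_{s_j^2}(p,b),s_j)\ge s_j^{-t'}.$$

Let $M_j$ be the cardinality of a maximal $2s_j$-separated subset of $Z_j$. By (3.4) and (3.5),

$$M_j\le C\,j^2\,s_j^{-(k-2t')}.$$

If $k<2t'$, then $Z_j$ is empty for large $j$. Otherwise $\sum_jM_js_j^\sigma<\infty$ for every $\sigma>k-2t'$. In both cases, the set of points lying in infinitely many $Z_j$ has dimension at most $k-2t'$.

For $s_{j+1}<s\le s_j$ we have $N(S_{s^2},s)\le C_nN(S_{s_j^2},s_j)$. So the upper limit defining $\tau$ may be taken along $(s_j)$. Consequently, if a pair satisfies $|z|\le R$ and $\tau(p,b)\ge t$, then $z$ lies in infinitely many $Z_j$. By (3.2), $b$ is a Lipschitz function of $z$. Taking the union over $R$ and letting $t'\uparrow t$ completes the proof. □

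**Remark 3.1.** The result applies to the saddle point problems of [CL]. Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^k$ be compact and convex, with $0\in Y$ after a translation. Let $f:X\times Y\to\mathbb R$ be concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. In the game $f(x,y)+\langle p,x\rangle+\langle b,y\rangle$, the maximizing player solves $P(p,b)$ with

$$\varphi(x,b)=\max_{y\in Y}\{-f(x,y)-\langle b,y\rangle\}\quad(x\in X),$$

and $\varphi=+\infty$ for $x\notin X$. This function is convex, lower semicontinuous and satisfies (1.1). Here $B=\mathbb R^k$.

## 4. Sharpness of the estimates

For a nonempty set $K\subset\mathbb R^n\times\mathbb R^k$, consider Asplund's convex function

$$\begin{aligned}
\varphi_K(x,b)&=\tfrac12(|x|^2+|b|^2)-\tfrac12\operatorname{dist}((x,b),K)^2\\
&=\sup_{(p,z)\in K}\{\langle p,x\rangle+\langle z,b\rangle-\tfrac12|p|^2-\tfrac12|z|^2\}.
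\end{aligned}$$

If $(p,z)\in K$, then $x=p$ solves $P(p,z)$. At the point $x=p+v$, the objective exceeds its minimum by

$$\sup_{(p',z')\in K}\{\langle p'-p,v\rangle-\tfrac12|p'-p|^2-\tfrac12|z'-z|^2\}.\tag{4.1}$$

To make (4.1) small, we let the binary digits of $z$ record some of the digits of $p$. The construction is in the spirit of Whitney's example [Wh].

**Lemma 4.1.** *Let $1\le d\le n$ and $\nu\ge2$ be integers, and let $0<\alpha\le1$. Suppose that $\kappa:=k(1-1/\nu)>2\alpha d$. Then there are a set $K\subset\mathbb R^n\times[0,1]^k$ and a constant $c>0$ with the following properties.*

1. *Every fiber $K_p=\{z:(p,z)\in K\}$ has Hausdorff dimension at least $\kappa-2\alpha d$.*
2. *If $\alpha<1$, there is a sequence of values $s\downarrow0$ for which (4.1) is at most $s^2$ whenever $(p,z)\in K$, $v\in\mathbb R^d\times\{0\}$ and $|v|\le cs^{1-\alpha}$.*
3. *If $\alpha=1$, then (4.1) vanishes whenever $(p,z)\in K$, $v\in\mathbb R^d\times\{0\}$ and $|v|\le c$.*

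*Proof. The digits of $z$.* We use only those $z\in[0,1]^k$ whose binary digits vanish, in every coordinate, at all positions divisible by $\nu$. The remaining places will be called *slots*. Number them $1,2,\dots$ in order of increasing position. At least $\kappa m$ slots have position at most $m$, for every integer $m$.

If two such points have different digits at a position at most $m$, the next forced zero keeps them at distance at least $2^{-m-\nu}$. Hence

$$z,z'\text{ differ in slot }\sigma\quad\Longrightarrow\quad|z-z'|\ge2^{-\sigma/\kappa-1-\nu}.\tag{4.2}$$

*The digits of $p$.* Expand the fractional parts of $p_1,\dots,p_d$ in base two, using the expansions that do not end in ones. A *block starting after position $A$* lists their $d$ digits at position $A+1$, then their $d$ digits at position $A+2$, and so on. We shall copy the $l$-th entry of a block into a slot $\sigma(l)$ satisfying

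$$\sigma(l)\le\kappa\Big(A+\frac l{2d}\Big)+1.\tag{4.3}$$

If $\alpha=1$, we use one infinite block, with $A=0$ and $\sigma(l)=\lceil\kappa l/(2d)\rceil$. These slots are distinct because $\kappa>2d$, and they have density $2d/\kappa$.

If $\alpha<1$, we use one block for each $m$ in a rapidly increasing sequence of integers $(m_j)$. Put

$$a=\lfloor\alpha m\rfloor,\qquad A=m-a,\qquad\rho=\max\{1,\kappa/(2d)\},\qquad\sigma_0=\kappa m-2ad\rho.$$

The block has $2ad$ entries, and we set $\sigma(l)=\lfloor\sigma_0+\rho l\rfloor$. These slots are distinct, lie in $(\sigma_0,\kappa m]$, and satisfy (4.3). Moreover $\sigma_0\ge\eta m$, where

$$\eta=\min\{\kappa-2\alpha d,\ \kappa(1-\alpha)\}>0.$$

Choose $(m_j)$ with $\eta m_j>\kappa m_{j-1}$ and $m_1+\dots+m_{j-1}=o(m_j)$. Then different blocks use different slots. For $\sigma_0\le\sigma\le\kappa m$, the current block uses at most

$$\frac{\sigma+1-\sigma_0}{\rho}\le\frac{2\alpha d}{\kappa}\,\sigma+1$$

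of the first $\sigma$ slots, and the earlier blocks use $o(\sigma)$ of them. Between blocks the proportion of used slots decreases. So in both cases the used slots have upper density at most $2\alpha d/\kappa$.

Let $K$ consist of all $(p,z)$ for which the used slots of $z$ contain the prescribed digits of $p$.

*The fibers.* Fill the unused slots with independent fair bits. This defines a probability measure on $K_p$. Points of $K_p$ at distance less than $2^{-m-\nu}$ have the same digits up to position $m$. A set of such a diameter therefore has measure at most $2^{-(\kappa-2\alpha d-o(1))m}$. The mass distribution principle ([Fa], Chapter 4) gives property 1.

*The estimate of (4.1).* Fix a block and put $\delta=2^{-A}$. Let $(p,z),(p',z')\in K$, and let $\Delta$ be the norm of the first $d$ coordinates of $p'-p$. For $v\in\mathbb R^d\times\{0\}$ with $|v|\le c_1\delta$, the expression in braces in (4.1) is at most

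$$c_1\delta\Delta-\tfrac12\Delta^2-\tfrac12|z'-z|^2.\tag{4.4}$$

Take $c_1\le1/4$. Then (4.4) is nonpositive if $\Delta\ge\delta/2$, so assume $\Delta<\delta/2$. For $i\le d$, the fractional parts of $2^Ap_i$ and $2^Ap_i'$ then differ by at least $2^A|p_i-p_i'|$.

Suppose that the blocks of $p$ and $p'$ first differ at entry $l$. Then $\Delta\le2\sqrt d\,2^{-A-l/d}$. By (4.2) and (4.3),

$$|z'-z|^2\ge c_2\,2^{-2A-l/d}\ge c_3\,\delta\Delta,$$

where $c_2,c_3>0$ do not depend on the block. So (4.4) is nonpositive if $c_1\le c_3/2$.

Suppose instead that the two blocks coincide. If $\alpha=1$, then $\Delta=0$, and property 3 follows. If $\alpha<1$, then $\Delta\le\sqrt d\,2^{-m-a}$. With $s=2^{-m}$ and $c_1\le1/\sqrt d$, the quantity (4.4) is at most $s^2$. Since $\delta\ge\frac12s^{1-\alpha}$, property 2 follows. □

*Proof of Theorem 1.2.* Enumerate the triples $(d,\alpha,\nu)$ allowed in Lemma 4.1 that have $\alpha$ rational. Translate the $i$-th set by $3ie_1$ in the variable $z$, so that its fibers lie in the cube $Q_i=[0,1]^k+3ie_1$. Let $K$ be the union of these sets and of

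$$\mathbb R^n\times\{z:\ \operatorname{dist}(z,\textstyle\bigcup_iQ_i)\ge1\}.$$

Every point is within distance $1+\sqrt k$ of $K$. So $\varphi=\varphi_K$ has the required lower bound.

Let $(p,z)$ belong to the $i$-th set. All points of $K$ outside that set have $|z'-z|\ge1$. For $|v|\le1$ they contribute at most $\frac12|v|^2-\frac12\le0$ to (4.1). Thus properties 2 and 3 remain true for $K$, if we take $c\le1$.

If $\alpha=1$, the set $S_0(p,z)$ contains a $d$-dimensional ball. If $\alpha<1$, the set $S_{s^2}(p,z)$ contains a $d$-dimensional ball of radius $cs^{1-\alpha}$ for arbitrarily small $s$. In both cases $\tau(p,z)\ge\alpha d$. For each $p$, this happens on a set of $z$ of dimension at least $k(1-1/\nu)-2\alpha d$.

Now let $\nu\to\infty$ and choose the other parameters as follows.

- For item 3, take $\alpha=1$. With $d=n$, this also gives item 1 for $t=n$.
- For item 1 with $t<n$, take $d=n$ and let $\alpha\downarrow t/n$.
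- For item 2, take $d=1$ and let $\alpha\downarrow1-2/\gamma$. Since $1-\alpha<2/\gamma$, the problems $P(p,z)$ are not well-posed of order $\gamma$. □

## 5. Concave/convex functions and minimizing measures

For the dimension of the solution set, the critical Hausdorff measure vanishes, and the space of perturbations may be infinite dimensional. We write $\partial_pV$ for the superdifferential in the concave variable and $\partial_bV$ for the subdifferential in the convex one. The covering argument below is of the kind used in the proof of Sard's theorem.

**Theorem 5.1.** *Let $\mathcal P$ be a separable Fréchet space and let $B\subset\mathbb R^k$ be open and convex, with $k\ge1$. Let $V:\mathcal P\times B\to\mathbb R$ be continuous and concave/convex. Then, for all $p$ in a residual subset of $\mathcal P$,*

$$\mathcal H^{(k-2d)_+}\{b\in B:\ \dim\partial_pV(p,b)\ge d\}=0\qquad\text{for all }d\ge1.$$

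*If $\mathcal P=\mathbb R^n$, this also holds for almost every $p$.*

*Proof.* Fix $d$ and put $\sigma=(k-2d)_+$. Choose $u_1,\dots,u_d$ in a fixed countable dense subset of $\mathcal P$, and write $uy=\sum_iy_iu_i$ for $y\in\mathbb R^d$. Choose also $\xi\in\mathbb Q^d$, a rational $\delta>0$, and a closed ball $J\subset B$ with rational center and radius. Define

$$D(p)=\{b\in J:\ V(p+uy,b)\le V(p,b)+\langle\xi,y\rangle-\delta|y|\ \text{ for all }y\in\mathbb R^d\}.$$

Suppose $\dim\partial_pV(p,b)\ge d$. For suitable $u_i$, the image of $\partial_pV(p,b)$ under $x\mapsto(\langle x,u_i\rangle)_{i\le d}$ contains a closed ball with center $\xi$ and radius $\delta$. Hence $b\in D(p)$ for one of these countably many choices. It suffices to treat a single choice.

Let $c(p)$ be the $\sigma$-dimensional Hausdorff content of $D(p)$. For $\sigma=0$, this is $1$ or $0$ according as $D(p)$ is nonempty or empty. The multifunction $D$ has closed graph and takes values in the compact set $J$. Thus $c$ is upper semicontinuous, and $\{c=0\}$ is a $G_\delta$ set. We claim that, for every $p$,

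$$c(p+uy)=0\quad\text{for almost every }y\in\mathbb R^d.\tag{5.1}$$

This implies that $\{c=0\}$ is dense. In $\mathbb R^n$ it also implies, by Fubini's theorem, that $\{c=0\}$ has full measure.

Fix $p$ and $R>0$, and put $W(y,b)=V(p+uy,b)-\langle\xi,y\rangle$. The set

$$\Gamma=\{(y,b,\lambda):\ |y|\le R,\ b\in D(p+uy),\ \lambda\in\partial_bW(y,b)\}$$

is compact. Any two of its points satisfy

$$\begin{aligned}
W(y,b)+W(y',b')-\langle\lambda-\lambda',b-b'\rangle
&\le W(y,b')+W(y',b)\\
&\le W(y,b)+W(y',b')-2\delta|y-y'|.
\end{aligned}$$

So $2\delta|y-y'|\le\langle\lambda-\lambda',b-b'\rangle$. With $z=b+\lambda$, this gives

$$|b-b'|\le|z-z'|,\qquad8\delta|y-y'|\le|z-z'|^2.\tag{5.2}$$

Hence, on the compact set $Z$ of these points $z$, the point $b$ is a $1$-Lipschitz function of $z$, and $y=g(z)$ for a function $g$.

Consider the closed cubes $Q$ that meet $Z$, in a grid of side $\rho\le1$. The set $D(p+uy)$ is covered by the images, under $z\mapsto b$, of those sets $Z\cap Q$ for which $y\in g(Z\cap Q)$. Therefore

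$$\int_{|y|\le R}c(p+uy)\,dy\le C\sum_Q\rho^\sigma\big(\operatorname{diam}g(Z\cap Q)\big)^d.\tag{5.3}$$

By (5.2), each term is at most $C\rho^k$.

Fix an integer $m$ and divide each $Q$ into $m^k$ equal closed subcubes. Call $Q$ *full* if all of them meet $Z$. In a full cube, any two points of $Z$ are joined by a chain in $Z$ of at most $m$ steps, each of length at most $2\sqrt k\,\rho/m$. By (5.2), $\operatorname{diam}g(Z\cap Q)\le C\rho^2/m$. So the full cubes contribute at most $Cm^{-d}$ to (5.3).

Every other cube contains a subcube disjoint from $Z$. These cubes thus have total volume at most

$$m^k\operatorname{vol}\{z:\ 0<\operatorname{dist}(z,Z)\le\sqrt k\,\rho\},$$

which tends to zero with $\rho$. Letting first $\rho\to0$ and then $m\to\infty$ proves (5.1). □

For the value function of a convex program, $-S_0(p,b)\subset\partial_pV(p,b)$. This proves item 3 and completes the proof of Theorem 1.1.

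We now apply Theorem 5.1 to Lagrangian systems. Let $M$ be a closed connected manifold with first Betti number $k\ge1$. Let $L:TM\to\mathbb R$ be a Tonelli Lagrangian: it is of class $C^2$, superlinear on the fibers, and has positive definite Hessian on the fibers. For $h\in H_1(M,\mathbb R)$, let $\mathfrak M_h(L)$ be the set of invariant probability measures that minimize $\int L\,d\mu$ among those with rotation vector $h$. We use two known facts.

- The set $\mathfrak M_h(L)$ is nonempty for every $h$, and all its elements are carried by one Lipschitz graph over a compact subset of $M$ (Mather [Mat]).
- The set $\mathfrak M_h(L)$ is exactly the set of minimizers among holonomic probability measures with rotation vector $h$. The holonomic measures form a convex set that does not depend on $L$, and the rotation vector is affine on it (Mañé [Ma]).

Bernard and Contreras [BC] prove that, for a generic potential, the minimizing measures of every cohomology class form a set of dimension at most $k$; see also [Be]. This gives the bound $k$ for every $\mathfrak M_h$. For homology classes we can halve it.

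**Corollary 5.1.** *For all $u$ in a residual subset of $C^\infty(M)$ and all $d\ge1$,*

$$\mathcal H^{(k-2d)_+}\{h:\ \dim\mathfrak M_h(L-u)\ge d\}=0.$$

*In particular, $\dim\mathfrak M_h(L-u)<k/2$ for every $h$, and the minimizing measure is unique for all $h$ outside an $\mathcal H^{(k-2)_+}$-null set.*

*Proof.* Let $V(u,h)$ be the minimum of $\int(L-u)\,d\mu$ over holonomic measures with rotation vector $h$. It is finite, convex in $h$, and concave and $1$-Lipschitz in $u$ for the uniform norm. Hence it is continuous and concave/convex.

Let $\pi:TM\to M$ be the projection. The affine map $\mu\mapsto-\pi_*\mu$ sends $\mathfrak M_h(L-u)$ into $\partial_uV(u,h)$. It is injective by the graph property. Theorem 5.1 now applies. □

We do not know whether Corollary 5.1 is sharp for $k\ge3$. The example of Section 4 does not come from a Lagrangian.

## 6. The case of one constraint in Hilbert spaces

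For $k=1$, Theorem 1.1 gives well-posedness of every order $\gamma>4$ at all $b\in B$. By Theorem 1.2, no order $\gamma<4$ can be guaranteed. Our last result reaches the order four, with locally uniform constants and in any Hilbert space. The notation of Section 1 keeps its meaning.

**Theorem 6.1.** *Let $X$ be a real Hilbert space. Let $\varphi:X\times\mathbb R\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and satisfy (1.1). There is a dense set of $p\in X$, of full measure if $X=\mathbb R^n$, with the following property. For every compact $J\subset B$ there is $C$ such that*

$$\operatorname{diam}S_\varepsilon(p,b)\le C\varepsilon^{1/4}\qquad\text{for all }b\in J,\ 0<\varepsilon\le1.$$

*Proof.* Put

$$E(p,z)=\sup_{x,b}\{\langle p,x\rangle+zb-\tfrac12b^2-\varphi(x,b)\},\qquad\Phi(p)=\int_{\mathbb R}E(p,z)\,e^{-z^2}dz.$$

The function $E$ is convex and has a continuous affine minorant. Also $E(p,z)\le C_M+z^2/2$ for $|p|\le M$. So $\Phi$ is convex and continuous.

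A lower semicontinuous function on a Hilbert space has proximal subgradients on a dense subset of its domain ([CLSW], Chapter 1, Theorem 3.1). Applying this to $-\Phi$, we find a dense set of $p$ for which there are $A,r>0$ with

$$\Phi(p+u)+\Phi(p-u)-2\Phi(p)\le A|u|^2\qquad\text{for }|u|\le r.\tag{6.1}$$

In $\mathbb R^n$, this holds for almost every $p$ by Alexandrov's theorem. Fix such a $p$.

Let $b\in J$, $\lambda\in\partial_bV(p,b)$ and $z=b+\lambda$. These points $z$ form a bounded set. For $x\in S_\varepsilon(p,b)$, the definition of $E$ and (3.3) give

$$\begin{aligned}
E(p+u,z')&\ge\langle u,x\rangle+z'b-\tfrac12b^2-V(p,b)-\varepsilon\\
&\ge E(p,z')+\langle u,x\rangle-\varepsilon-(z-z')^2.
\end{aligned}$$

Take $x,x'\in S_\varepsilon(p,b)$ at distance $D>0$, and set $u=5\varepsilon(x-x')/D^2$. Apply the last inequality to $(u,x)$ and to $(-u,x')$. We obtain

$$E(p+u,z')+E(p-u,z')-2E(p,z')\ge\varepsilon\qquad\text{for }|z'-z|\le\sqrt\varepsilon.$$

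For all other $z'$, the left-hand side is nonnegative by convexity. Hence the left-hand side of (6.1) is at least $c\varepsilon^{3/2}$, where $c>0$ depends only on $p$ and $J$.

If $|u|\le r$, then $c\varepsilon^{3/2}\le25A\varepsilon^2/D^2$. If $|u|>r$, then $D<5\varepsilon/r$. In both cases $D\le C\varepsilon^{1/4}$. □

## References

[AA] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999), 259–316.

[BC] P. Bernard and G. Contreras, A generic property of families of Lagrangian systems, Ann. of Math. 167 (2008), 1099–1108.

[Be] P. Bernard, On the number of Mather measures of Lagrangian systems, Arch. Ration. Mech. Anal. 197 (2010), 1011–1031.

[BMSS] S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári, X-armed bandits, J. Mach. Learn. Res. 12 (2011), 1655–1695.

[CL] E. Caprari and R. E. Lucchetti, Well-posed saddle point problems, J. Nonlinear Convex Anal. 6 (2005), 271–281.

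[CLSW] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, 1998.

[DIL] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513–534.

[DL] D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011), 2519–2527.

[ELR] G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970), 1–20.

[Fa] K. Falconer, Fractal Geometry, second edition, Wiley, 2003.

[IL] A. Ioffe and R. E. Lucchetti, Typical convex program is very well posed, Math. Program. 104 (2005), 483–499.

[Kl] B. Klartag, On convex perturbations with a bounded isotropic constant, Geom. Funct. Anal. 16 (2006), 1274–1290.

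[LR] D. G. Larman and C. A. Rogers, Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body, Proc. London Math. Soc. 23 (1971), 683–698.

[Ma] R. Mañé, Generic properties and problems of minimizing measures of Lagrangian systems, Nonlinearity 9 (1996), 273–310.

[Mat] J. N. Mather, Action minimizing invariant measures for positive definite Lagrangian systems, Math. Z. 207 (1991), 169–207.

[PZ1] D. Pavlica and L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$, Indiana Univ. Math. J. 55 (2006), 1195–1207.

[PZ2] D. Pavlica and L. Zajíček, On the directions of segments and $r$-dimensional balls on a convex surface, J. Convex Anal. 14 (2007), 149–167.

[Ro] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[RW] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, 1998.

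[Wh] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514–517.
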